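# Jittering Is Optimal Only for Gaussian Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Jittering, or training with added Gaussian noise, is a cheap substitute for adversarial training. Krainovic, Soltanolkotabi, and Heckel proved that it gives the optimal worst-case robust linear denoiser for an isotropic Gaussian signal in a high-dimensional subspace. We ask for which other signal distributions jittering is optimal. We consider signals made of many independent blocks with an arbitrary finite-variance distribution, and forward operators that are injective on the signal subspace. If jittering is optimal at arbitrarily small perturbation levels, then the signal follows the Gaussian subspace model and the operator is a scaled isometry on the subspace. Even if the covariance of the jitter is tuned freely, the signal must be Gaussian. The proof studies the complex poles of the learned estimator. For denoising bounded signals, we also compute the fraction of the attainable robustness gain that jittering achieves at small perturbation levels. It is always less than one and can be zero: for an explicit ternary signal, every amount of jitter increases the worst-case risk.

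## 1 Introduction

An estimator $f$ of a signal $x$ from a measurement $y=Ax+z$ is worst-case robust if the risk
$$\mathbb E\max_{|e|\le\epsilon}|f(y+e)-x|^2$$
is small, where $|\cdot|$ is the Euclidean norm. Minimizing this risk requires an inner maximization for every training example. Jittering instead minimizes $\mathbb E|f(y+w)-x|^2$, where $w$ is independent Gaussian noise.

Krainovic, Soltanolkotabi, and Heckel [KSH23] found a model in which the two objectives have the same solution. The signal is an isotropic Gaussian on a subspace whose dimension tends to infinity, $A=I$, and the estimator is linear and symmetric. They also found that U-net denoisers trained with either objective have nearly the same robust risk on natural images. The gaps in robust risk that they report all involve other forward operators. This suggests that the equivalence might be a property of denoising, with the Gaussian prior serving only to make the calculation possible.

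We therefore ask: *for which signal distributions is jittering optimal?*

**Theoretical results.** First, we prove a converse to the result of [KSH23]. Among signals with many independent, identically distributed blocks, their model is the only one in which jittering is optimal at arbitrarily small perturbation levels (Theorem 1). This holds for every block size and every positive noise level, and it requires only a finite second moment. Anisotropic jitter enlarges the class only to other Gaussian priors. For bounded signals, no positive jitter level is optimal at any perturbation level (Theorem 2).

Second, we quantify the gap for denoising bounded signals. Adversarial training and jittering move the standard estimator in two explicit directions. The angle between them determines both the robustness that jittering gains and the accuracy that it loses (Theorem 3).

Third, this angle can be obtuse. For a signal whose entries are $\pm3$ or, about one percent of the time, zero, every jitter level is worse than standard training at small perturbation levels (Theorem 4). Thus slight training noise need not improve robustness, even for denoising.

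## 2 Related work

**Jittering for inverse problems.** The closest work is [KSH23], which proves optimality in the subspace model and observes a numerical gap when the forward operator has unequal singular values. Training with noise has long been analyzed as a regularizer [Bis95]. Empirical findings on its worst-case robustness are mixed [GMM23, GCM22]. Iagaru et al. [IGHG26] note that jittering does not prevent hallucinations caused by ambiguous measurements. Our obstruction is different, since it already occurs for $A=I$. We know of no earlier necessary condition on the prior for jittering to be optimal.

**Distributionally robust estimation.** In our limit, the robust risk becomes a Wasserstein distributionally robust risk. We use its standard dual form [BM19, GK23] and the concavity of the penalized inner problem [SND18]. Affine estimators are known to be optimal for closely related problems with Gaussian nominal distributions [NSKM23]. The sufficiency part of Theorem 1 is a calculation of that kind, and our contribution is necessity. The expansion behind Theorem 3 follows the approach to sensitivity in [BDOW21]. See [MMBC26] for distributionally robust training in inverse problems.

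**Characterizations of the Gaussian distribution.** Linearity of a Bayes estimator is known to characterize Gaussian priors [AVR12, BDLP24], and Liu [Liu26] studies whether posterior means at two noise levels can share a regularizer. Here we assume no particular form for the optimal estimator. The last step of our proof, that an entire transform of order at most two without zeros is Gaussian, is the one used in Cramér's theorem [Cra36]. Comparing the leading poles in a differential identity is the first step of the Painlevé test [WTC83].

## 3 Theory for jittering with an arbitrary prior

### 3.1 Problem setup

A block is a nonconstant random vector $x\in\mathbb R^n$ with $\mathbb E|x|^2<\infty$. Write $x=x_0+Uc$, where $U\in\mathbb R^{n\times d}$ has orthonormal columns and $c$ is centered with invertible covariance $C_c$. The measurement is
$$y=Ax+z,\qquad z\sim\mathcal N(0,I).$$
Any other positive noise level reduces to this one by scaling. We assume throughout that $AU$ is injective, and we set $M=(AU)^TAU$.

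For jitter $w\sim\mathcal N(0,W)$, the jittering risk is minimized by
$$f_W(u)=\mathbb E[x\mid y+w=u].$$
*Colored jittering* allows every covariance $W$ that leaves the range of $AU$ invariant. *Isotropic jittering* uses $W=\tau I$ with $\tau\ge0$, and we then write $f_\tau$. Standard training gives $f_0$.

The full signal $x^N$ consists of $N$ independent blocks, with measurements $y^N$. The robust risk of [KSH23], normalized per block, is
$$R^N_\epsilon(F)=\frac1N\,\mathbb E\sup_{|e|\le\epsilon\sqrt N}|F(y^N+e)-x^N|^2 .$$
For $c\sim\mathcal N(0,\sigma^2I)$, the limit $N\to\infty$ is their limit of large subspace dimension. Our benchmark is
$$R^*_\epsilon=\liminf_{N\to\infty}\ \inf_F R^N_\epsilon(F),$$
where $F$ ranges over all Borel estimators, including nonlinear ones that mix blocks.

Jittering the full measurement yields the estimator that applies $f_W$ to each block. The risk of such an estimator has a simple limit. An *attack of level $\epsilon$* is a random vector $\tilde y$, jointly distributed with $(x,y)$, such that $\mathbb E|\tilde y-y|^2\le\epsilon^2$. Define
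$$\bar R_\epsilon(f)=\sup_{\tilde y}\mathbb E|f(\tilde y)-x|^2,\qquad L_\lambda(f)=\mathbb E\sup_u\big\{|f(u)-x|^2-\lambda|u-y|^2\big\}.$$

**Lemma 1.** *Let $\epsilon>0$ and let $f$ be continuous.*

1. *The risk $R^N_\epsilon$ of $f$, applied blockwise, converges to $\bar R_\epsilon(f)$. In particular, $R^*_\epsilon\le\bar R_\epsilon(f)$.*
2. *Every attack of level $\epsilon$ satisfies $R^*_\epsilon\ge\mathbb E|x-\mathbb E[x\mid\tilde y]|^2$.*
3. *We have $\bar R_\epsilon(f)\le\lambda\epsilon^2+L_\lambda(f)$ for all $\lambda\ge0$. If $f$ grows at most linearly, equality holds for some $\lambda$.*

The proof is standard and is in Appendix A.6. We call jittering *optimal at $\epsilon$* if $\inf_W\bar R_\epsilon(f_W)=R^*_\epsilon$, where the infimum runs over the allowed covariances.

### 3.2 When jittering is optimal

**Theorem 1.**

*(a) Colored jittering is optimal along some sequence of levels $\epsilon\downarrow0$ if and only if $c$ is Gaussian and $C_c$ commutes with $M$.*

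*(b) Isotropic jittering is optimal along some sequence of levels $\epsilon\downarrow0$ if and only if $c$ is Gaussian and both $C_c$ and $M$ are multiples of the identity.*

*In these cases, the respective form of jittering is optimal whenever $0<\epsilon^2<\mathbb E|A(x-x_0)|^2$.*

For denoising, $M=I$. Colored jittering then characterizes the Gaussian priors, and isotropic jittering characterizes the subspace model. For every other prior, jittering is strictly suboptimal at all sufficiently small levels.

In the subspace model with unequal singular values, part (b) confirms the gap observed numerically in [KSH23]. Part (a) shows that colored jitter closes it. A single level $\epsilon$ would not suffice in part (b), because a Gaussian prior can be matched to the operator at one particular level; see equation (3).

The idea of the proof is as follows. The measurement density extends to an entire function, and for a non-Gaussian prior this function has a complex zero. There, $f_0$ has a pole. In the optimality condition, each order of expansion in the attack raises the order of the pole by four. Each order of expansion in the jitter raises it by at most two. The leading attack term must therefore vanish by itself. At second order, this requires the multiplicity $k$ of the zero to satisfy $k^2-8k+8=0$, which has no integer solution.

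For bounded signals, a separate argument covers all perturbation levels.

**Theorem 2.** *If $x$ is bounded, then $\bar R_\epsilon(f_\tau)>R^*_\epsilon$ for every $\epsilon>0$ and every $\tau>0$.*

### 3.3 The size of the gap and the cost in accuracy

We now consider denoising, $A=I$, with $d=n$. Let $p$ be the density of $y$ and let $\Sigma(u)=\operatorname{Cov}(x\mid y=u)$. With the divergence taken row by row, define
$$S^2=\mathbb E\operatorname{tr}\Sigma(y)^3,\qquad a=\frac{\operatorname{div}(p\,\Sigma^2)}{S\,p},\qquad b=\frac{\operatorname{div}(p^2\Sigma)}{2p^2},\qquad \kappa=\frac{(a,b)}{\|a\|\,\|b\|}.$$
Here $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(p)$. To first order, adversarial training moves $f_0$ to $f_0+\epsilon a$, while jittering moves it to $f_0+\tau b$. Put $\kappa_+=\max(\kappa,0)$.

**Theorem 3.** *Let $x$ be bounded. Then $\kappa<1$ and, as $\epsilon\to0$,*
$$\bar R_\epsilon(f_0)-R^*_\epsilon=\|a\|^2\epsilon^2+o(\epsilon^2),$$
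$$\bar R_\epsilon(f_0)-\min_{\tau\ge0}\bar R_\epsilon(f_\tau)=\kappa_+^2\|a\|^2\epsilon^2+o(\epsilon^2).$$
*The best jitter variance is $\tau=\kappa_+\|a\|\epsilon/\|b\|+o(\epsilon)$. It increases the standard risk by $\kappa_+^2\|a\|^2\epsilon^2+o(\epsilon^2)$. In contrast, continuous estimators whose robust risk is at most $R^*_\epsilon+o(\epsilon^2)$ increase the standard risk by at least $\|a\|^2\epsilon^2-o(\epsilon^2)$.*

Thus jittering obtains the fraction $\kappa_+^2$ of the attainable gain in robustness, and it is strictly more accurate on clean data than adversarial training. The U-net experiments in [KSH23] also show lower standard risk for jittering. This effect cannot occur in the subspace model, where the two estimators coincide.

### 3.4 Jittering can be harmful

**Theorem 4.** *Consider denoising with scalar blocks.*

*(a) If the prior is bounded and log-concave, then $\kappa>0$. Hence a suitable small jitter improves robustness for all small $\epsilon$.*

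*(b) Let $x$ take the values $-3,0,3$ with probabilities proportional to $1,\,2e^{-9/2},\,1$. Then $\kappa<0$. For every sufficiently large $N$, there is $\epsilon_0>0$ such that*
$$R^N_\epsilon(f_\tau)>R^N_\epsilon(f_0)\qquad\text{for all }\tau>0\text{ and }0<\epsilon<\epsilon_0 .$$
*The same statement holds for the limit $\bar R_\epsilon$.*

In this example, the rare value zero softens the transition of $f_0$ between $-3$ and $3$. With jitter, a measurement near zero is more easily explained as a noisy $\pm3$. The learned transition becomes steeper, and the adversary exploits this.

## 4 Conclusion

The equivalence of jittering and adversarial training characterizes the Gaussian subspace model. For bounded signals and small perturbations, jittering achieves only part of the attainable gain, and it can be harmful.

Our results concern population risks, independent blocks, and operators that are injective on the signal subspace. They do not imply that the gap is large for natural images. We leave open whether an unbounded non-Gaussian prior can make jittering optimal at an isolated perturbation level.

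## References

- [AVR12] E. Akyol, K. Viswanatha, K. Rose. On conditions for linearity of optimal estimation. *IEEE Trans. Inf. Theory*, 2012.
- [BDLP24] L. Barnes, A. Dytso, J. Liu, H. V. Poor. $L^1$ estimation: On the optimality of linear estimators. *IEEE Trans. Inf. Theory*, 2024.
- [BDOW21] D. Bartl, S. Drapeau, J. Obłój, J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proc. R. Soc. A*, 2021.
- [Bis95] C. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 1995.
- [BM19] J. Blanchet, K. Murthy. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.*, 2019.
- [Cra36] H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.*, 1936.
- [GCM22] K. V. Gandikota, P. Chandramouli, M. Moeller. On adversarial robustness of deep image deblurring. *ICIP*, 2022.
- [GK23] R. Gao, A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.*, 2023.
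- [GMM23] M. Genzel, J. Macdonald, M. März. Solving inverse problems with deep neural networks – robustness included? *IEEE TPAMI*, 2023.
- [IGHG26] D. Iagaru, N. Gottschling, A. Hansen, J. Garnier. On hallucinations in inverse problems: Fundamental limits and provable assessment methods. arXiv:2605.13146.
- [KSH23] A. Krainovic, M. Soltanolkotabi, R. Heckel. Learning provably robust estimators for inverse problems via jittering. *NeurIPS*, 2023.
- [Liu26] K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926.
- [MMBC26] F. van Maarschalkerwaart, S. Mukherjee, C. Brune, M. Carioni. A distributionally robust framework for learned reconstructions in inverse problems. arXiv:2606.30230.
- [NSKM23] V. A. Nguyen, S. Shafieezadeh-Abadeh, D. Kuhn, P. Mohajerin Esfahani. Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization. *Math. Oper. Res.*, 2023.
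- [SND18] A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.
- [WTC83] J. Weiss, M. Tabor, G. Carnevale. The Painlevé property for partial differential equations. *J. Math. Phys.*, 1983.

## A Proof of Theorem 1

We first solve the Gaussian case. We then derive two differential identities from optimality and show that they force the prior to be Gaussian. The letter $C$ denotes constants that may change from line to line.

### A.1 Reduction and preliminaries

Project $y-Ax_0$ onto the range of $AU$ and identify this range isometrically with $\mathbb R^d$. Then $AU$ becomes an invertible matrix $B$. The discarded coordinates are independent noise, and $f_W$ does not depend on them. Estimators and attacks for the reduced problem lift to the original problem with the same risks.

With $\theta=Bc$, we may therefore work with
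$$y=\theta+z,\qquad \ell_f(\theta,u)=(f(u)-\theta)^TQ(f(u)-\theta),\qquad Q=(BB^T)^{-1}.$$
Let $\pi$ be the law of $\theta$ and $\Gamma=BC_cB^T$ its covariance. The matrix condition in (a) says that $\Gamma$ and $Q$ commute. The one in (b) says that both are multiples of $I$.

Let $\varphi$ be the standard Gaussian density. The density of $y$ is $p=\varphi Z$, where
$$Z(u)=\int e^{u^T\theta-|\theta|^2/2}\,\pi(d\theta).$$
The function $Z$ is entire on $\mathbb C^d$, positive on $\mathbb R^d$, and satisfies $|Z(u)|\le e^{|\operatorname{Re}u|^2/2}$. With $\psi=\log Z$, we have $f_0=\nabla\psi$ and $\Sigma=\nabla^2\psi\succ0$ on $\mathbb R^d$. Angle brackets denote posterior expectations.

The posterior that defines $f_W$ reweights $\pi$ by a decreasing function of $(u-\theta)^T(I+W)^{-1}(u-\theta)$. This lowers the mean of that quadratic form. Consequently,
$$|f_W(u)|\le C(1+|u|)\qquad\text{uniformly for }0\preceq W\preceq I. \tag{1}$$
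Also, $f_W$ is the ratio of the convolutions of $pf_0$ and $p$ with $\mathcal N(0,W)$. The heat equation gives its derivative at $W=0$ in a symmetric direction $V$:
$$\partial_Wf_W[V]=\frac{\operatorname{div}(p^2\Sigma V)}{2p^2}. \tag{2}$$

The formula for the posterior mean extends continuously to all precision matrices $P=(I+W)^{-1}$ in the compact set $0\preceq P\preceq I$. We call the resulting estimators the *closed family*.

**Lemma 2.** *No member of the closed family with $P\ne I$ equals $f_0$. The linear map in (2) is injective.*

*Proof.* If $P$ is singular, the estimator is constant along $\ker P$, whereas $f_0$ is strictly monotone. Suppose that $f_W=f_0$ for a finite $W\neq0$. Then $\mathbb E[f_0(y)\mid y+w]=f_0(y+w)$, so
$$\mathbb E\big[p(y+w)\,(y+w)^T(f_0(y+w)-f_0(y))\big]=0.$$
The measure $p(y)p(y+w)\,dy\,\mathcal N(0,W)(dw)$ is invariant under exchanging $y$ and $y+w$. The left side therefore equals
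$$\tfrac12\,\mathbb E\big[p(y+w)\,w^T(f_0(y+w)-f_0(y))\big]>0,$$
a contradiction.

If $\operatorname{div}(p^2\Sigma V)=0$, integrate against the coordinate functions times a cutoff tending to one. Since $p^2\Sigma$ is integrable, this gives $(\int p^2\Sigma)V=0$. Hence $V=0$. ∎

### A.2 Gaussian priors

Let $\theta$ be Gaussian with $\Gamma=\operatorname{diag}(\gamma_i)$ and $Q=\operatorname{diag}(q_i)$. For $\delta>0$, let $t_i>1$ be the unique solution of
$$(t_i-1)\Big(\frac1{\gamma_i}+\frac1{t_i}\Big)=\delta q_i. \tag{3}$$
Set $W=\operatorname{diag}(t_i-1)$. Then $f_W(u)_i=\alpha_iu_i$ with $\alpha_i=\gamma_i/(\gamma_i+t_i)$, and (3) says that $\delta q_i\alpha_i=1-1/t_i$. Define
$$m_i=\mathbb E[\theta_i\mid\theta_i+t_iz_i]=\frac{\gamma_i(\theta_i+t_iz_i)}{\gamma_i+t_i^2},\qquad \tilde y_i=y_i+\Big(1-\frac1{t_i}\Big)(m_i-\theta_i).$$
Substitution gives $\tilde y_i=m_i/\alpha_i$. Hence $f_W(\tilde y)=\mathbb E[\theta\mid\tilde y]$.

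Moreover, $\tilde y_i$ is a critical point of $u\mapsto q_i(\alpha_iu-\theta_i)^2-(u-y_i)^2/\delta$. This function is strictly concave because $\delta q_i\alpha_i^2<1$. Thus $\tilde y$ attains the supremum in $L_{1/\delta}(f_W)$. The energy of this attack is
$$\epsilon^2=\sum_i\frac{\gamma_i(t_i-1)^2}{\gamma_i+t_i^2},$$
which takes every value in $(0,\operatorname{tr}\Gamma)$ as $\delta$ varies. Lemma 1 gives
$$\bar R_\epsilon(f_W)\le\mathbb E\,\ell_{f_W}(\theta,\tilde y)\le R^*_\epsilon.$$
If $\Gamma$ and $Q$ are multiples of $I$, then so is $W$. This proves sufficiency in both parts.

For later use, note that every continuous $g$ satisfies
$$L_{1/\delta}(g)\ge L_{1/\delta}(f_W)+\mathbb E\big|Q^{1/2}(g-f_W)(\tilde y)\big|^2.$$
Since $\tilde y$ has full support, $f_W$ is the only continuous minimizer of $L_{1/\delta}$.

### A.3 Two identities implied by optimality

Now let $\pi$ be arbitrary, and suppose that jittering is optimal at levels $\epsilon_j\downarrow0$. By Fatou's lemma, $\bar R_{\epsilon_j}$ is lower semicontinuous on the closed family. It therefore has a minimizer $f^j$ there, which we take with $P$ a multiple of $I$ in the isotropic case. By Lemma 1, $f^j$ minimizes $\bar R_{\epsilon_j}$ among all continuous estimators.

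**The jitter tends to zero.** For every $g\in C_c^\infty$,
$$\bar R_0(f^j)\le\bar R_{\epsilon_j}(f^j)\le\bar R_{\epsilon_j}(g)\longrightarrow\bar R_0(g).$$
Such $g$ are dense in $L^2(p)$. Hence $\bar R_{\epsilon_j}(f^j)\to\bar R_0(f_0)$ and $f^j\to f_0$ in $L^2(p)$. By compactness and Lemma 2, we have $f^j=f_{W_j}$ for large $j$, with $W_j\to0$.

**The multiplier tends to infinity.** By (1) and Lemma 1, there are $\lambda_j$ with $\bar R_{\epsilon_j}(f^j)=\lambda_j\epsilon_j^2+L_{\lambda_j}(f^j)$. It follows that $f^j$ minimizes $L_{\lambda_j}$.

If $\lambda_j\le\Lambda$ along a subsequence, Fatou's lemma gives $L_\Lambda(f_0)\le\bar R_0(f_0)$. Then $u=y$ almost surely maximizes $\ell_{f_0}(\theta,u)-\Lambda|u-y|^2$. Thus $\Sigma(y)Q(f_0(y)-\theta)=0$ almost surely, which contradicts $\Sigma\succ0$. Hence $\delta_j=1/\lambda_j\to0$.

**Stationarity.** Write $f=f^j$ and $\delta=\delta_j$, and set
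$$\xi(\theta,u)=\tfrac12\nabla_u\ell_f=\nabla f(u)^TQ(f(u)-\theta),\qquad T_\theta(u)=u-\delta\xi(\theta,u).$$
For large $j$, (1) ensures that $\ell_f(\theta,u)-|u-y|^2/\delta$ has a maximizer $\tilde y$. Every maximizer satisfies $y=T_\theta(\tilde y)$.

The maximum value plus $|y|^2/\delta$ is a finite convex function of $y$ with subgradient $2\tilde y/\delta$. Therefore $\tilde y$ is almost surely unique. For $h\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, differentiate $L_{1/\delta}(f+sQ^{-1}h)$ at $s=0$. The difference quotients are bounded by $C(1+|\theta|)$, so Danskin's theorem and dominated convergence give
$$\mathbb E\big[h(\tilde y)^T(\theta-f(\tilde y))\big]=0. \tag{4}$$

**Change of variables.** With $\xi$ computed from $f_W$, define
$$\Psi(u;\delta,W)=\int(\theta-f_W(u))\,\varphi(u-\theta-\delta\xi)\,\det(I-\delta\nabla\xi)\,\pi(d\theta). \tag{5}$$
Let $K$ be a ball containing the support of $h$. For $u\in K$ and small $(\delta,W)$, we have $|u-\theta-\delta\xi|\ge|\theta|/2-C$. The remaining factors are polynomials in $\theta$. Hence $\Psi$ is smooth in $(\delta,W)$ near $(0,0)$, uniformly on $K$, where we allow all small real $\delta$ and symmetric $W$. We claim that
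$$\int h(u)^T\Psi(u;\delta_j,W_j)\,du=O(\delta_j^3). \tag{6}$$

Suppose first that $|\theta|\le\delta^{-1/4}$, $u\in K$, and $y=T_\theta(u)$. For large $j$ we have $|y-u|\le1$. Every maximizer satisfies
$$|\tilde y-y|^2\le\delta\,\ell_f(\theta,\tilde y)\le C\delta\,(1+|\theta|^2+|\tilde y-y|^2),$$
so it lies within distance $2$ of $K$. On this neighborhood, $\|\nabla^2\ell_f\|\le C\delta^{-1/4}$. The objective is therefore strictly concave there, and $\tilde y=u$. Thus, given such a $\theta$, the density of $\tilde y$ on $K$ is $\varphi(T_\theta(u)-\theta)\det\nabla T_\theta(u)$.

If $|\theta|>\delta^{-1/4}$ and $\tilde y\in K$, then $|y|=|T_\theta(\tilde y)|\le|\theta|/2$, and hence $|z|\ge|\theta|/2$. By Gaussian tail bounds, these values of $\theta$ contribute $O(\delta^3)$ to both (4) and (5). This proves (6).

**Taylor expansion.** Let $\Psi_{il}$ be the Taylor coefficient of $\Psi$ of order $i$ in $\delta$ and order $l$ in $W$. We have $\Psi_{00}=0$. Using $\langle\xi\rangle=0$ and (2),
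$$\Psi_{10}=-\int(\theta-f_0)\operatorname{div}_u\!\big(\xi\,\varphi(u-\theta)\big)\,\pi(d\theta)=\operatorname{div}(p\,\Sigma Q\Sigma),\qquad \Psi_{01}[V]=-\frac{\operatorname{div}(p^2\Sigma V)}{2p}. \tag{7}$$

By Lemma 2, we can choose $d(d+1)/2$ test functions for which the equations $\int h^T\Psi=0$ have an invertible derivative in $W$. The implicit function theorem and (6) give symmetric matrices $V_1,V_2$ with
$$W_j=\delta_jV_1+\delta_j^2V_2+O(\delta_j^3).$$
Substituting this into (6) for an arbitrary $h$ yields two identities on $\mathbb R^d$:
$$\Psi_{10}+\Psi_{01}[V_1]=0, \tag{8}$$
$$\Psi_{20}+\Psi_{11}[V_1]+\Psi_{02}[V_1,V_1]+\Psi_{01}[V_2]=0. \tag{9}$$

### A.4 The function $Z$ has no complex zeros

Transposes of complex vectors are taken without conjugation.

**Lemma 3.** *Suppose that $Z$ has a zero. Then there are $u_0,g\in\mathbb C^d$, an integer $k\ge1$, and $c_0\neq0$ such that $\beta:=(g^Tg)(g^TQg)\neq0$ and*
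$$\eta^{-k}Z(u_0+\eta\zeta)\longrightarrow c_0(g^T\zeta)^k\qquad(\eta\downarrow0),$$
*locally uniformly in $\zeta$.*

*Proof.* Fix a small $\alpha>0$. Let $u_0$ minimize the coercive function
$$F(u)=|\operatorname{Im}u|+\alpha\sqrt{1+|\operatorname{Re}u|^2}$$
over the zeros of $Z$. Since $Z$ has no real zeros, $F$ is differentiable at $u_0$. Its differential is $\zeta\mapsto\operatorname{Im}(g^T\zeta)$ for a vector $g$ with $|\operatorname{Re}g|=1$ and $|\operatorname{Im}g|\le\alpha$. If $\alpha$ is small enough in terms of $Q$, both $g^Tg$ and $g^TQg$ have positive real part.

Let $H$ be the lowest nonzero homogeneous term in the Taylor series of $Z$ at $u_0$, and let $k$ be its degree. On each compact subset of $\{\operatorname{Im}(g^T\zeta)<0\}$, the function $Z(u_0+\eta\zeta)$ has no zeros for small $\eta$, by minimality of $u_0$. By Hurwitz's theorem, $H$ has no zeros in this half-space.

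By homogeneity, $H(\zeta)\ne0$ whenever $g^T\zeta\neq0$. The restriction of $H$ to $\{g^T\zeta=1\}$ is thus a polynomial without zeros, so it is constant. Therefore $H=c_0(g^T\zeta)^k$. ∎

Suppose that $Z$ has a zero. We compare the poles of the terms in (9) at the point $u_0$ of Lemma 3.

**Weights.** Give $u$ weight zero, $\theta$ weight one, and each derivative of $\psi$ of order $l\ge1$ weight $l$. Posterior expectation preserves weight. Indeed, a posterior moment of order $l$ is an $l$-th derivative of $Z$ divided by $Z$, which is a polynomial of weight $l$ in the derivatives of $\psi$.

At $W=0$, the quantities $\theta-f_0$, $\xi$, and $\nabla\xi$ have weights $1$, $3$, and $4$. Also,
$$\frac{\varphi(u-\theta-\delta\xi)}{\varphi(u-\theta)}=\exp\Big(\delta(u-\theta)^T\xi-\tfrac12\delta^2\xi^T\xi\Big).$$
Thus each power of $\delta$ adds weight at most four.

If $p_W$ is the density of $y+w$, then
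$$f_W=u+(I+W)\nabla\log p_W,\qquad \partial_W\log p_W=\tfrac12\big(\nabla^2\log p_W+\nabla\log p_W\nabla\log p_W^T\big).$$
Thus each derivative in $W$ adds weight at most two.

It follows that $\Psi_{il}/p$ is a polynomial in $u$ and the derivatives of $\psi$, of weight at most $1+4i+2l$. After division by $p$, the last three terms of (9) have weight at most seven. The part of $\Psi_{20}/p$ of weight nine is the coefficient of $\delta^2$ in the formal series
$$\big\langle(\theta-f_0)\,e^{-\delta\theta^T\xi}\det(I-\delta\nabla\xi)\big\rangle. \tag{10}$$

**The leading pole.** By analytic continuation, (9) divided by $p$ holds wherever $Z\ne0$. Fix $\zeta$ with $g^T\zeta=1$. Lemma 3 gives
$$\eta^l\,\nabla^l\psi(u_0+\eta\zeta)\longrightarrow(-1)^{l-1}(l-1)!\;k\,g^{\otimes l}.$$
Evaluate the identity at $u_0+\eta\zeta$, multiply by $\eta^9$, and let $\eta\downarrow0$. Only the part of weight nine survives. So the coefficient of $\delta^2$ in (10) must vanish when the posterior cumulants are replaced by these limits.

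All the limiting tensors are powers of $g$. Algebraically, we may therefore substitute $f_0=kg$ and $\theta=(k+\omega)g$. Here $\omega$ is a formal centered scalar whose cumulants of order $l\ge2$ are $(-1)^{l-1}(l-1)!\,k$. Its moments are
$$\mu_2=-k,\qquad \mu_3=2k,\qquad \mu_4=3k^2-6k,\qquad \mu_5=24k-20k^2.$$
Since $\nabla f_0=-kgg^T$ and $\nabla^2f_0=2k\,g^{\otimes3}$, we obtain
$$\xi=k(g^TQg)\,\omega g,\qquad \nabla\xi=(g^TQg)(k^2-2k\omega)\,gg^T.$$
Hence (10) becomes
$$g\,\Big\langle\omega\,e^{-\delta\beta k\omega(\omega+k)}\big(1+\delta\beta(2k\omega-k^2)\big)\Big\rangle.$$
Its coefficient of $\delta^2$ is $\beta^2g$ times
$$
\begin{aligned}
&\frac{k^2}{2}\big(\mu_5+2k\mu_4+k^2\mu_3\big)-k\big(2k\mu_4+k^2\mu_3-k^3\mu_2\big)\\
&\qquad=(4k^5-16k^4+12k^3)-(k^5+8k^4-12k^3)\\
&\qquad=3k^3(k^2-8k+8).
\end{aligned}
$$
This is nonzero for every positive integer $k$, a contradiction. (The coefficient of $\delta$ is $\beta k^2(k-4)g$. The same test applied only to (8) would not exclude zeros of multiplicity four.)

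### A.5 Completing the proof

Since $Z$ has no zeros, $\psi$ is entire, and $\operatorname{Re}\psi(u)\le|u|^2/2$. The Borel–Carathéodory inequality, applied on complex lines, shows that $\psi$ is a quadratic polynomial. Thus $e^{-|\theta|^2/2}\pi(d\theta)$ is proportional to a Gaussian measure. As $\pi$ is a probability measure, it is Gaussian too.

Now $\Sigma=\Gamma(I+\Gamma)^{-1}$ is constant. Equations (7) and (8) give $\Sigma Q\Sigma\nabla p=\Sigma V_1\nabla p$, so $V_1=Q\Sigma$. Since $V_1$ is symmetric, $Q$ commutes with $\Sigma$ and hence with $\Gamma$. This proves (a).

For (b), the uniqueness statement in Appendix A.2 shows that $W_j$ is given by (3) with $\delta=\delta_j$. If $W_j=(t-1)I$, then $t>1$ and
$$\frac1{\gamma_i}+\frac1t=\frac{\delta_j}{t-1}\,q_i\qquad\text{for all }i.$$
Since $W_j\to0$, this holds for two different values of $t$. Subtracting the two equations shows that all $q_i$ are equal. Then all $\gamma_i$ are equal as well. ∎

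### A.6 Proof of Lemma 1

For part 1, take a measurable worst-case perturbation of the $N$ blocks and select a block uniformly at random. This is an attack of level $\epsilon$, so $R^N_\epsilon\le\bar R_\epsilon(f)$.

Conversely, apply a given attack independently to the first $N'=\lfloor(1-\eta)N\rfloor$ blocks. By the law of large numbers, the total perturbation has norm at most $\epsilon\sqrt N$ with probability tending to one. The law of large numbers and Fatou's lemma give $\liminf R^N_\epsilon\ge(1-\eta)\mathbb E|f(\tilde y)-x|^2$. Let $\eta\downarrow0$.

For part 2, use the same construction. Let $X$ consist of the attacked blocks, let $\hat X$ be its conditional mean given the observations, and put $\mu=\mathbb E|x-\mathbb E[x\mid\tilde y]|^2$. Let $E$ be the event that the budget is respected and $|X-\hat X|^2\le(\mu+1)N$. Then $\mathbb P(E)\to1$.

Project any estimate of $X$ onto the ball of squared radius $(\mu+1)N$ around $\hat X$, and call the result $G$. On $E$, the projection does not increase the error. We have $\mathbb E|G-X|^2\ge N'\mu$. The complement of $E$ contributes $o(N)$ to this expectation, uniformly in the estimator, because $|X-\hat X|^2/N$ is uniformly integrable. Hence $R^*_\epsilon\ge(1-\eta)\mu$.

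The inequality in part 3 is immediate. For equality, note that $\phi(s)=\bar R_{\sqrt s}(f)$ is finite and nondecreasing. It is concave because attacks can be mixed. Approximating the inner supremum over a countable dense set of displacements gives $L_\lambda(f)=\sup_{s\ge0}\{\phi(s)-\lambda s\}$. Take $\lambda$ to be a supergradient of $\phi$ at $\epsilon^2$. ∎

## B Proof of Theorem 2

We use the reduction of Appendix A.1. Let $f=f_\tau$ and $t=1+\tau$.

**The posterior along a ray.** Let $\theta_0$ be a point of largest norm in the support of $\pi$. Set
$$\nu=\theta_0/|\theta_0|,\qquad D=\nu^T(\theta_0-\theta).$$
Then $|\theta-\theta_0|^2\le2|\theta_0|D$.

Let $\langle\cdot\rangle$ denote the posterior with noise variance $t$ at $u=\rho\nu$. It is a fixed measure, equivalent to $\pi$, reweighted by $e^{-\rho D/t}$. Thus $\bar D(\rho)=\langle D\rangle$ is positive and continuous, and it decreases to zero. The residual $r=\theta-f(u)$ satisfies
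$$\langle|r|^2\rangle\le C\bar D(\rho). \tag{11}$$
These facts also hold for $t=1$.

**An exact identity.** Suppose that $\tau>0$ and that $f$ is optimal at $\epsilon$. Let $\lambda$ be its multiplier from Lemma 1. If $\lambda=0$, then $\bar R_\epsilon(f)=\mathbb E\sup_u\ell_f(\theta,u)$. Evaluating $f$ at an independent copy of $y+w$ shows that this exceeds the risk of the constant estimator $\mathbb E\theta$. Hence $\lambda>0$. Put $\delta=1/\lambda$.

Since $f$ is bounded, (4) holds for this $\delta$, and all maximizers lie within a fixed distance of $y$. On every ball of fixed radius around $\rho\nu$, the derivatives
$$\nabla f=\langle rr^T\rangle/t,\qquad \nabla^2f=\langle r^{\otimes3}\rangle/t^2$$
tend to zero uniformly as $\rho\to\infty$. This follows from (11), because the posteriors on such a ball have bounded density ratios. The inner objective is therefore strictly concave there for every $\theta$ in the support. The change of variables in Appendix A.3 now has no error term, and $\Psi(\rho\nu;\delta,\tau I)=0$ for all large $\rho$.

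Put $s=u^Tr=\rho(\bar D-D)$. Dividing the integrand in (5) by the likelihood with variance $t$ gives
$$\langle r\,e^{s'+G}\rangle=0,\qquad s'=(1-1/t)s-\frac\delta t\langle sr\rangle^TQr,\qquad |G|\le C|r|. \tag{12}$$
Here $s'$ collects the terms in the exponent that are bilinear in $u$ and $r$. The function $G$ collects the other terms that depend on $r$, including the logarithm of the determinant, and is normalized to vanish at $r=0$.

**Concentration.** Let $\chi(v)=\min(v^2,|v|)$. For bounded $G$,
$$v(e^{v+G}-1)\ge C^{-1}\chi(v)-CG^2,$$
as one sees by treating $|v|\ge2|G|$ and $|v|<2|G|$ separately.

Since $s'$ is linear in $r$ and $\langle r\rangle=0$, equation (12) gives $\langle\chi(s')\rangle\le C\langle|r|^2\rangle$. Hence $\langle|s'|\rangle\to0$. Moreover,
$$|s'-(1-1/t)s|\le C\langle|s|\rangle\,|r|,$$
so $\langle|s|\rangle\to0$ as well. We can now absorb this difference into $G$ and repeat the argument. With (11), we obtain
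$$\langle\chi(s)\rangle\le C\bar D(\rho). \tag{13}$$

**Contradiction.** We claim that $\bar D(\rho)-\bar D(2\rho)<1/(2\rho)$ for large $\rho$. Otherwise, there is $\rho'\in(\rho,2\rho]$ with $\bar D(\rho)-\bar D(\rho')=1/(2\rho)$. Consider the two disjoint intervals of radius $1/(8\rho)$ around these means. Since $\langle|s|\rangle\to0$, each contains $D$ with probability at least $0.9$ under its own posterior. Their odds thus change by a factor of at least $81$. But reweighting by $e^{-(\rho'-\rho)D/t}$ changes these odds by a factor of at most $e$. This proves the claim.

Summing over $\rho,2\rho,4\rho,\dots$ gives $\bar D(\rho)\le1/\rho$, and therefore $s\le1$. By Jensen's inequality and (13),
$$\rho\big(\bar D(\rho)-\bar D(2\rho)\big)=\frac{\langle se^{s/t}\rangle}{\langle e^{s/t}\rangle}\le\langle s(e^{s/t}-1)\rangle\le C\langle\chi(s)\rangle\le C\bar D(\rho).$$
Hence $\bar D(2\rho)\ge(1-C/\rho)\bar D(\rho)$. Iterating this bound keeps $\bar D$ away from zero, a contradiction. ∎

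## C Proof of Theorem 3

Here $Q=I$ and, after centering, $\theta=x$. Since $x$ is bounded, all spatial derivatives of $f_\tau$ are bounded, its derivatives in $\tau$ grow at most polynomially, and $p$ has Gaussian tails. This justifies the differentiations and integrations by parts below. We have $b\ne0$ by Lemma 2, and $a\neq0$ because $\mathbb E[y^Ta(y)]=-\mathbb E\operatorname{tr}\Sigma^2/S$.

### C.1 Expanding the robust risk

For a smooth estimator $g$, let $\xi_g=\nabla g^T(g-x)$ and $S_g^2=\mathbb E|\xi_g(x,y)|^2$. We consider estimators whose values and first three derivatives are uniformly bounded, with $S_g$ bounded away from zero.

Set $\delta=\epsilon/S_g$. The displacement $\delta\xi_g(x,y)$ has energy exactly $\epsilon^2$. It is within $O(\delta^2)$ of the maximizer of the strictly concave inner objective in $L_{1/\delta}(g)$. It therefore attains that maximum up to $O(\delta^3)$. Lemma 1 and Taylor's theorem give, uniformly in $g$,
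$$\bar R_\epsilon(g)=\bar R_0(g)+2\epsilon S_g+\frac{\epsilon^2}{S_g^2}\,\mathbb E\big[\xi_g^T(\nabla\xi_g)\xi_g\big]+O(\epsilon^3).$$

We have $S_{f_0}=S$. Since $\mathbb E[f_0(y)-x\mid y]=0$, the derivative of $S_g$ at $f_0$ in a direction $h$ is
$$S^{-1}\,\mathbb E\operatorname{tr}(\Sigma^2\nabla h^T)=-(a,h). \tag{14}$$
Also, $\bar R_0(g)=\bar R_0(f_0)+\|g-f_0\|^2$, and $\partial_\tau f_\tau|_{\tau=0}=b$ by (2). For $h\in C_c^\infty$ and small $\tau$, it follows that
$$\bar R_\epsilon(f_0+\epsilon h)-\bar R_\epsilon(f_0)=\epsilon^2\big(\|h\|^2-2(a,h)\big)+O(\epsilon^3), \tag{15}$$
$$\bar R_\epsilon(f_\tau)-\bar R_\epsilon(f_0)=\tau^2\|b\|^2-2\epsilon\tau(a,b)+O(\tau^3+\epsilon^3). \tag{16}$$
By Lemma 2 and compactness of the closed family,
$$\inf_{\tau\ge\tau_0}\|f_\tau-f_0\|>0\qquad\text{for every }\tau_0>0. \tag{17}$$
Thus the best $\tau$ tends to zero with $\epsilon$. Minimizing (16) proves the three expansions for jittering. Letting $h$ approximate $a$ in (15) shows that the attainable gain is at least $\|a\|^2\epsilon^2-o(\epsilon^2)$.

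### C.2 Lower bounding the optimal risk

For $f=f_0$ and small $\delta$, the map $T_x$ is a global diffeomorphism, and $\tilde y=T_x^{-1}(y)$ maximizes the inner objective. By continuity, we can choose $\delta\sim\epsilon/S$ so that this attack has energy $\epsilon^2$. Then $\mathbb E|f_0(\tilde y)-x|^2=\bar R_\epsilon(f_0)$.

Let $q$ be the density of $\tilde y$ and let $m(u)=\mathbb E[x\mid\tilde y=u]$. Then $m-f_0=\Psi(\cdot\,;\delta,0)/q$. The logarithm of the ratio between the conditional densities of $\tilde y$ and $y$ given $x$ is at most $C\delta(1+|u|)$ in absolute value. By (7), we therefore have $q\to p$ and $(m-f_0)/\epsilon\to a$ locally uniformly. The same bound allows dominated convergence, and Lemma 1 gives
$$R^*_\epsilon\ge\mathbb E|m(\tilde y)-x|^2=\bar R_\epsilon(f_0)-\int|m-f_0|^2q=\bar R_\epsilon(f_0)-\|a\|^2\epsilon^2+o(\epsilon^2).$$
This matches the bound from Appendix C.1.

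Every continuous $g$ satisfies $\bar R_\epsilon(g)\ge\mathbb E|m(\tilde y)-x|^2+\int|g-m|^2q$. If $\bar R_\epsilon(g_\epsilon)\le R^*_\epsilon+o(\epsilon^2)$, the last integral is $o(\epsilon^2)$. Hence $(g_\epsilon-f_0)/\epsilon\to a$ in $L^2$ on every ball, and $\liminf\|g_\epsilon-f_0\|^2/\epsilon^2\ge\|a\|^2$.

### C.3 The two directions differ

If $\kappa=1$, then $a$ is a positive multiple of $b$. Since $\nabla\log p=f_0-u$, there is $\alpha>0$ such that
$$\Sigma(2\alpha I-\Sigma)\,u=\Sigma(2\alpha I-\Sigma)f_0+\operatorname{div}(\alpha\Sigma-\Sigma^2).$$
Evaluate this identity on the ray $u=\rho\nu$ of Appendix B with $t=1$, and multiply by $\nu^T$. Put $v=\nu^T\Sigma\nu=-\bar D'(\rho)$.

Since $\Sigma\to0$, the left side is at least $\alpha\rho v$ for large $\rho$. Since $\Sigma=\langle rr^T\rangle$ and $\nabla\Sigma=\langle r^{\otimes3}\rangle$, the right side is at most
$$C\langle|\nu^Tr|\,|r|\rangle\le C\sqrt{v\bar D}$$
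by (11). Thus $-\bar D'/\bar D\le C/\rho^2$. Integrating contradicts $\bar D\to0$. ∎

## D Proof of Theorem 4

In one dimension, write $v=\Sigma$ and $s=p'/p$. Then $s'=v-1$, and
$$Sa=2vv'+v^2s,\qquad 2b=v'+2vs.$$

**Log-concave priors.** The identity $\int(pv^3s)'=0$ gives $\mathbb E[3v^2v's+v^3s^2]=\mathbb E[v^3(1-v)]$. Therefore
$$2S\,(a,b)=\mathbb E\big[2vv'^2+5v^2v's+2v^3s^2\big]=\mathbb E\Big[2vv'^2+\tfrac13v^3s^2+\tfrac53v^3(1-v)\Big].$$
Convolution preserves log-concavity, so $s'\le0$ and $v\le1$. Hence $(a,b)>0$.

**The ternary prior.** Put $\omega=3u/2$. Then
$$p\propto e^{-2\omega^2/9}\cosh^2\omega,\qquad f_0=3\tanh\omega,\qquad v=\tfrac92\operatorname{sech}^2\omega.$$
Consequently,
$$Sa=-v^2\big(3\tanh\omega+\tfrac23\omega\big),\qquad b=\tfrac23v\big(\tfrac94\tanh\omega-\omega\big).$$
Thus $-(a,b)$ is a positive multiple of
$$\int_0^\infty e^{-2\omega^2/9}\operatorname{sech}^4\omega\,\big(3\tanh\omega+\tfrac23\omega\big)\big(\tfrac94\tanh\omega-\omega\big)\,d\omega .$$

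The last factor is concave, vanishes at $0$, and is positive at $2$. The integrand is therefore nonnegative on $[0,2]$. On $[\frac12,1]$, its four factors exceed $0.8$, $0.17$, $1.7$, and $0.5$, so this interval contributes more than $0.05$. The negative part is at most
$$\int_2^\infty16e^{-4\omega}\big(3+\tfrac23\omega\big)\,\omega\,d\omega<0.02.$$
Hence $(a,b)<0$.

**Every jitter level is harmful.** Fix $N$. Let $e$ be a measurable worst-case perturbation for $f_0$, and let $\Delta_\tau(u)$ be the loss of $f_\tau$ minus the loss of $f_0$ at $u$, averaged over the blocks. Since $\mathbb E\Delta_\tau(y^N)\ge0$,
$$R^N_\epsilon(f_\tau)-R^N_\epsilon(f_0)\ge\mathbb E\big[\Delta_\tau(y^N+e)-\Delta_\tau(y^N)\big]. \tag{18}$$

Let $\xi_i=f_0'(y_i)(f_0(y_i)-x_i)$, and let $\dot\xi_i$ be the derivative at $\tau=0$ of the same expression with $f_\tau$ in place of $f_0$. Almost surely $\xi_i\neq0$. As $\epsilon\to0$, the vector $e/(\epsilon\sqrt N)$ therefore converges to the unit vector in the direction $(\xi_i)_i$.

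By dominated convergence, the right side of (18), divided by $\epsilon\tau$, converges as $(\epsilon,\tau)\to(0,0)$ to
$$2\,\mathbb E\,\frac{N^{-1}\sum_i\xi_i\dot\xi_i}{\big(N^{-1}\sum_i\xi_i^2\big)^{1/2}}.$$
By Cauchy–Schwarz, the ratio is bounded in $L^2$, uniformly in $N$. The law of large numbers and (14) show that this expression tends to $-2(a,b)>0$ as $N\to\infty$.

For each large $N$, there is thus $\tau_0>0$ such that (18) is positive for $0<\tau\le\tau_0$ and all small $\epsilon$. For $\tau\ge\tau_0$, the standard risk of $f_\tau$ exceeds that of $f_0$ by a fixed amount, by (17). Since $R^N_\epsilon(f_0)$ tends to the standard risk of $f_0$ as $\epsilon\to0$, the claim follows for all $\tau>0$.

For $\bar R_\epsilon$, use the optimal attack of Appendix C.2 in place of $e$. It satisfies $(\tilde y-y)/\epsilon\to\xi/S$ boundedly, so the same argument gives the limit $-2(a,b)$ directly. ∎
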